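\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exponential Lower Bounds and a Square-Root Law for Guaranteed Quantization Error Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guaranteed quantization error of a neural network can be computed by merging the network with its quantized copy and calling a verifier. This paper determines the worst-case cost of doing so by linear reasoning. The verifier may introduce arbitrary linear inequalities, branch on them, use integer cuts and learn clauses. Boolean reasoning is free, and only linear programs are counted. First, a ReLU network of size $O(n)$ is constructed whose quantization is lossless, although certifying even an exponentially large error bound takes $2^{\Omega(n)}$ linear programs. Then, it is shown that certifying the error to within $\eta$ takes $\eta^{-2}$ linear programs, up to factors polynomial in the size and gains of the network, until the cost becomes exponential in the size. This many suffice in every input dimension, and are necessary already with one hidden layer. No complexity assumption is used. Finally, a small example illustrates the argument.
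\end{abstract}

\section{Introduction}

Quantization lets a neural network run on small hardware, but it changes the function that the network computes. In safety-critical use, the change has to be bounded over the whole input set. Cooke, Mo and Xiang \cite{cooke} compute such a bound by placing the network and its quantized copy side by side, subtracting their outputs, and analyzing the merged network with interval branch and bound \cite{moore} or reachability analysis \cite{nnv}. Stronger tools can be put in their place, including differential and relational analyses \cite{reludiff,debbas,fukuda}, mixed-integer programming \cite{tjeng}, general cutting planes \cite{gcp}, and solvers that learn from conflicts \cite{ehlers}. These tools have one thing in common: they derive linear inequalities between neuron values and combine them by case analysis. Whether the merged-network approach is tractable therefore depends on what the best tool of this kind can do.

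Earlier negative results leave that question open. Verification is NP-hard \cite{katz}, even under parameter noise \cite{soltanalian}, but this gives only conditional lower bounds. The barriers for interval arithmetic \cite{mirman} and convex relaxations \cite{salman,mao} concern particular relaxations, without unrestricted branching and learning. For satisfiability modulo theories (SMT), exponential lower bounds are known when the solver may use only the literals of its input \cite{bjorner,hadarean}. Solvers that create new literals \cite{mcsat} can be much stronger \cite{robere}. In integer programming and proof complexity, there are lower bounds for classes of branch-and-cut proofs \cite{dash}, for trees with general integer disjunctions \cite{dadush,glaser}, for restricted resolution over inequalities \cite{krajicek}, and for resolution over linear equations \cite{part}. We know of no earlier superpolynomial lower bound that permits both arbitrary new inequalities and unrestricted clause learning.

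In this work, we prove such a bound, and we prove it even when all Boolean reasoning is free. For an explicit merged network with $N$ neurons, $2^{\Omega(N)}$ linear programs are needed, so enumerating all activation patterns is optimal up to the constant in the exponent. We also find the exact rate of convergence before that point. After $S$ linear programs, the worst-case gap between the certified and the true error is of order $S^{-1/2}$, up to factors polynomial in the size and gains of the network. The hard networks are easy by other means: their error follows by adding $O(N)$ quadratic inequalities. The obstacle is thus linearity itself, and no branching heuristic or faster SAT solver removes it.

The proof borrows several ideas. The network is a real-valued analogue of Tseitin formulas on expanders \cite{urquhart}. Counting only the non-propositional steps of a proof follows Hrube\v{s}'s work on modal logic \cite{hrubes}. Combining many nearly correct computations into a false one is the idea of the fusion method \cite{wigderson}, and we use a dyadic estimate familiar from quasi-linear maps \cite{kalton}. The upper bound is an application of the order encoding \cite{tamura}.

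Section II defines the error and the class of verifiers. Section III proves the lower and upper bounds. Section IV works through an example, and Section V concludes.

\section{Preliminaries}

We consider feedforward networks $\Phi$ on the input set $\mathcal U=[0,1]^{n_u}$, given by
\begin{align}
\begin{cases}
\mathbf h_0=\mathbf u\\
\mathbf z_k=\mathbf W_k\mathbf h_{k-1}+\mathbf b_k, & k=1,\ldots,L\\
\mathbf h_k=\sigma(\mathbf z_k), & k=1,\ldots,L-1
\end{cases}
\end{align}
where $\sigma(z)=\max\{z,0\}$ acts on each coordinate and the output is $\Phi(\mathbf u)=\mathbf z_L\in\mathbb R$. A quantizer is any odd map $\Q:\mathbb R\to\mathbb R$ that fixes the integers. Examples are symmetric rounding and truncation to a given number of binary or decimal places. Applying $\Q$ to every weight and bias gives $\Phi_\Q$. The merged network runs $\Phi$ and $\Phi_\Q$ on a common input and returns $o=\Phi(\mathbf u)-\Phi_\Q(\mathbf u)$.

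\begin{definition}[\cite{cooke}]
The guaranteed quantization error is
\begin{align}
\rho=\max_{\mathbf u\in\mathcal U}|\Phi(\mathbf u)-\Phi_\Q(\mathbf u)|.
\end{align}
\end{definition}

The \emph{variables} of the merged network are its inputs, the two outputs, their difference $o$, and three variables for each hidden neuron: the pre-activation $z$, the value $h$ and a phase indicator $\beta$. A \emph{form} is an affine function $\ell$ of all these variables, with arbitrary real coefficients. A \emph{literal} is an inequality $\ell\ge0$ or $\ell>0$, and the negation of $\ell\ge0$ is $-\ell>0$. A \emph{clause} is a disjunction of literals.

The claim that the error exceeds $\gamma$ is expressed by the set $\mathcal E_\gamma$ of the following clauses:
\begin{itemize}
\item the input bounds, and the equations defining the pre-activations, the outputs and $o$, each as two inequalities;
\item for each hidden neuron, $h\ge0$, $h\ge z$, $\beta\ge0$, $\beta\le1$, and
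\begin{align*}
(\beta\ge1)\vee(h\le0),\qquad(\beta\le0)\vee(h\le z);
\end{align*}
\item all integer splits $(\boldsymbol\pi^\top\boldsymbol\beta\le k)\vee(\boldsymbol\pi^\top\boldsymbol\beta\ge k+1)$, where $\boldsymbol\beta$ is the vector of phases and $\boldsymbol\pi$, $k$ are integral;
\item the clause $(o>\gamma)\vee(o<-\gamma)$.
\end{itemize}

\begin{definition}\label{def:proof}
A \emph{lemma} is a clause that holds for all real values of the variables. In other words, it says that one linear program is infeasible. A \emph{linear proof} of the bound $\gamma$ is a nonempty finite set of lemmas that is unsatisfiable together with $\mathcal E_\gamma$ when each literal and its negation are read as a Boolean variable and its complement. Its \emph{size} is the number of lemmas.
\end{definition}

A linear proof implies $\rho\le\gamma$, since an execution with $|o|>\gamma$ would satisfy every clause. Conversely, let $\rho\le\gamma$ and let the merged network have $N$ hidden neurons. One lemma per neuron gives $(h\le0)\vee(h\le z)$, and one lemma excludes each activation pattern and sign of $o$. This is a linear proof of size $2^{N+1}+N$.

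\begin{remark}\label{rem:scope}
A run of each method below yields a linear proof of size at most polynomial in its running time.
\begin{itemize}
\item In interval branch and bound and in polyhedral reachability analysis, a subproblem is a conjunction of literals. Each computed bound and each discarded subproblem costs $O(1)$ lemmas.
\item In linear bound propagation and differential verification, an inequality relaxing $k$ neurons costs $2^k$ lemmas, one per activation pattern, and a back-substitution costs one. Here $k$ is a small constant. Zonotope noise symbols are forms, so they need no new variables.
\item In branch and cut, a Gomory or split cut follows from an integer split and two lemmas.
\item In SMT solving over linear real arithmetic, theory conflicts and explanations are lemmas, whether or not their literals are new. Branching, learning and restarts cost nothing.
\end{itemize}
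The definition does not cover nonlinear inequalities, such as those in semidefinite relaxations, or methods that add new nonlinear neurons or discard executions by symmetry.
\end{remark}

\section{Complexity of Quantization Error Computation}

The hard networks compute one quantity in two ways, as a sum over the vertices of a graph and as a sum over its edges. Let $n$ be a large multiple of $16$ and let $\Delta=1100$. Alon \cite{alon} constructs, for all large $n$, a $\Delta$-regular graph $(V,E)$ on $n$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}+1<\Delta/16$. By the expander mixing lemma, any two disjoint sets of at least $n/16$ vertices are joined by an edge. Orient the edges arbitrarily.

The inputs are a switch $s_v\in[0,1]$ for each vertex and a flow $y_e\in[0,1]$ for each edge. Let $D_v\in[-\Delta,\Delta]$ be the flow leaving $v$ minus the flow entering $v$, and let $d_e=s_a-s_b$ for $e=(a,b)$. Summation by parts gives
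\begin{align}\label{eq:parts}
\sum_{v}s_vD_v=\sum_e d_ey_e .
\end{align}
Define the neurons
\begin{align}
g_v=\sigma\big(D_v+\Delta(2s_v-1)\big),\quad g_e^\pm=\sigma(y_e\pm d_e-1),
\end{align}
and the function
\begin{align}\label{eq:f}
f={}&\sum_v(g_v-\Delta s_v)-\sum_e(g_e^+-g_e^-)\nonumber\\
&-\Delta\sum_v\min\{s_v,1-s_v\}.
\end{align}
Since $s_v=\sigma(s_v)$ and $\min\{s_v,1-s_v\}=\sigma(s_v)-\sigma(2s_v-1)$, this is a network with one hidden layer.

\begin{proposition}\label{prop:f}
On $\mathcal U$ we have $-2\Delta n\le f\le0$, and $f=0$ whenever $\mathbf s\in\{0,1\}^V$.
\end{proposition}
\begin{IEEEproof}
Put $\kappa_v=s_v(1-s_v)$. The quantity $g_v-\Delta s_v-s_vD_v$ is the maximum of $(1-s_v)(D_v-\Delta)$ and $-s_v(D_v+\Delta)$. Both are nonpositive, and their average with weights $s_v$ and $1-s_v$ is $-2\Delta\kappa_v$. Hence
\begin{align}\label{eq:q1}
-2\Delta\kappa_v\le g_v-\Delta s_v-s_vD_v\le0 .
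\end{align}
If $d_e\ge0$, then $g_e^-=0$ and $g_e^+-d_ey_e$ is the maximum of $-(1-d_e)(1-y_e)$ and $-d_ey_e$. In the same way, it lies in $[-d_e(1-d_e),0]$. Moreover, $\kappa_a+\kappa_b-d_e(1-d_e)=2s_b(1-s_a)\ge0$. The case $d_e<0$ is symmetric, so
\begin{align}\label{eq:q2}
|g_e^+-g_e^--d_ey_e|\le\kappa_a+\kappa_b .
\end{align}
Adding these inequalities and using \eqref{eq:parts}, the first line of \eqref{eq:f} lies between $-3\Delta\sum_v\kappa_v$ and $\Delta\sum_v\kappa_v$. The claims follow from $\kappa_v\le\min\{s_v,1-s_v\}\le1/2$ and $\kappa_v\le1/4$.
\end{IEEEproof}

Fix a number $w$ that the quantizer changes, and let $\theta=|w-\Q(w)|>0$. Define
\begin{align}
\Phi^{(1)}=w\,(f+\Delta n),\qquad \Phi^{(2)}=w\,2^n\sigma(f).
\end{align}
In $\Phi^{(1)}$, the constant is supplied by neurons $\sigma(1)$, and neurons other than $g_v,g_e^\pm$ are repeated so that every output weight is $\pm w$. In $\Phi^{(2)}$, the neuron $\sigma(f)$ is followed by $n$ neurons, each doubling the previous one. Both networks have $O(n)$ inputs, neurons and nonzero weights. Their hidden parameters are integers bounded by an absolute constant, so quantization only replaces $w$ by $\Q(w)$.

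\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all large $n$ divisible by $16$.
\begin{itemize}
\item[(a)] The one-hidden-layer network $\Phi^{(1)}$ has $\rho=\theta\Delta n$. For every $\eta>0$, each linear proof of the bound $\rho+\eta$ has size at least
\begin{align}
\min\Big\{2^{cn},\ \frac{c\,\theta^2}{n^4\eta^2}\Big\}.
\end{align}
\item[(b)] The network $\Phi^{(2)}$ has $\rho=0$, but each linear proof of a bound $\gamma\le\theta\,2^{n/2}$ has size at least $2^{cn}$.
\end{itemize}
\end{theorem}

The values of $\rho$ follow from Proposition~\ref{prop:f}. For the lower bounds, we take a small set of lemmas and build a truth assignment that satisfies them together with $\mathcal E_\gamma$. Set $\eps=2\eta/\theta$ and $\gamma=\rho+\eta$ in case (a), and $\eps=2^{1-n/2}$ in case (b).

For $\mathbf s\in\{0,1\}^V$, $\mathbf y\in[0,1]^E$ and $v\in V$, the \emph{test state} $(\mathbf s,\mathbf y,v)$ is obtained as follows. Run the merged network on $(\mathbf s,\mathbf y)$, add $\eps$ to both copies of $g_v$, and compute the later layers from the altered values. In this state,
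\begin{align}\label{eq:test}
g_a=s_a(D_a+\Delta)+\eps\,[a=v],\quad g_e^\pm=y_e\,[d_e=\pm1],
\end{align}
where brackets denote indicators. The sum \eqref{eq:f} evaluates to $\eps$. Hence all pre-activations and values after the first hidden layer are constants, and $|o|>\gamma$.

Give $g_a$ the phase $s_a$, give $g_e^\pm$ the phase $[d_e=\pm1]$, and give every other neuron the phase $[z>0]$. The phases then depend only on $\mathbf s$. A test state can violate only the clauses of its altered neurons, and inspection of $\mathcal E_\gamma$ gives the following property.

\smallskip
\noindent\textbf{(T)} \emph{For each $\mathbf s$, every clause of $\mathcal E_\gamma$ has a literal such that, for all but at most one $v$, it holds at $(\mathbf s,\mathbf y,v)$ for all $\mathbf y$.}
\smallskip

For fixed $\mathbf s$, the value of a form $\ell$ at a test state can be written as
\begin{align}\label{eq:value}
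\langle\nabla\ell,\mathbf y\rangle+\tau_\ell(v),\qquad\tau_\ell(v)=c_\ell+\eps\lambda_v .
\end{align}
Here $\lambda_v$ is the sum of the coefficients in $\ell$ of the two copies of $g_v$. The slope $\nabla\ell\in\mathbb R^E$ and the number $c_\ell$ depend on $\mathbf s$, but not on $\mathbf y$ or $v$. The edge neurons vanish when their two switches agree, so by \eqref{eq:test}, for $e=(a,b)$ and $j\in\{0,1\}$,
\begin{align}\label{eq:slope}
s_a=s_b=j\ \Longrightarrow\ (\nabla\ell)_e=\alpha_e+j(\lambda_a-\lambda_b).
\end{align}
The numbers $\alpha_e$ and $\lambda_v$ are linear in $\ell$ and independent of $\mathbf s$.

Write $\|\ell\|$ for the Euclidean length of $\nabla\ell$, which is a seminorm on forms. Let $m(\ell)$ be the median of the $n$ numbers $\tau_\ell(v)$, taken as the mean of the two middle ones. Then $m(r\ell)=r\,m(\ell)$ for all real $r$. The first step is to choose $\mathbf s$ so that $m$ is nearly additive on the forms that a proof uses.

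\begin{proposition}\label{prop:median}
Let $\mathcal A$ be a set of at most $3\cdot2^{n/80}$ forms, and let $\mathcal A_2$ consist of all linear combinations of at most two of them. There is an $\mathbf s\in\{0,1\}^V$ such that all $\ell_1,\ell_2,\ell_3\in\mathcal A_2$ with $\ell_1+\ell_2+\ell_3=0$ satisfy
\begin{align}\label{eq:quasi}
\Big|\sum_i m(\ell_i)\Big|\le2\eps\sum_i\|\ell_i\|.
\end{align}
\end{proposition}
\begin{IEEEproof}
Given a form $\ell$, sort the vertices by $\lambda_v$, breaking ties by index. Call the first $n/8$ and the last $n/8$ vertices the two tails. Choose, by a fixed rule, a maximal matching between the tails. It has more than $n/16$ edges, because the unmatched parts of the tails are not joined by an edge. For each matched edge $e=(a,b)$, let $j_e\in\{0,1\}$ maximize $|\alpha_e+j(\lambda_a-\lambda_b)|$, with $j_e=0$ in a tie. This maximum is at least $|\lambda_a-\lambda_b|/2$.

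Say that $\mathbf s$ \emph{exposes} $\ell$ if some matched edge has $s_a=s_b=j_e$. In that case \eqref{eq:slope} gives $|\lambda_a-\lambda_b|\le2\|\ell\|$. The median of the $\lambda_v$, and every $\lambda_v$ outside the tails, lie between $\lambda_a$ and $\lambda_b$. Therefore
\begin{align}\label{eq:most}
|\tau_\ell(v)-m(\ell)|\le2\eps\|\ell\|
\end{align}
for all but at most $n/4$ vertices.

The matched edges are disjoint, so a uniformly random $\mathbf s$ fails to expose $\ell$ with probability at most $(3/4)^{n/16}$. The matching and the bits $j_e$ are determined by the signs of at most $n^2$ linear functions of $\ell$, namely $\lambda_a-\lambda_b$ for pairs of vertices and $2\alpha_e+\lambda_a-\lambda_b$ for edges. On a space of dimension at most two, these have at most $4n^2+1$ sign patterns. Hence the probability that some form in $\mathcal A_2$ is not exposed is at most
\begin{align*}
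9\cdot2^{n/40}(4n^2+1)(3/4)^{n/16}.
\end{align*}
This is below $1$ for large $n$, since $\log_2(4/3)>2/5$.

Fix an $\mathbf s$ that exposes all of $\mathcal A_2$. For any three forms in $\mathcal A_2$, some vertex $v$ satisfies \eqref{eq:most} for all three. If the forms sum to zero, then $\sum_i\tau_{\ell_i}(v)=0$, and \eqref{eq:quasi} follows.
\end{IEEEproof}

To reach the exponent $2$ in Theorem~\ref{thm:lower}, the error in \eqref{eq:quasi} must vanish when the three slopes are parallel. The second step corrects the median to achieve this.

\begin{proposition}\label{prop:correct}
For $\mathcal A$ and $\mathbf s$ as above, there is a real function $t$ on forms such that $t(r\ell)=r\,t(\ell)$ for all real $r$,
\begin{align}\label{eq:close}
|t(\ell)-m(\ell)|\le\tfrac12\eps n\|\ell\|,
\end{align}
and all $\ell_1,\ell_2,\ell_3\in\mathcal A$ with $\ell_1+\ell_2+\ell_3=0$ satisfy
\begin{align}\label{eq:area}
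\Big(\sum_i t(\ell_i)\Big)^2\le32\,\eps^2n^2J,
\end{align}
where $J$ is the area of the parallelogram spanned by any two of their slopes.
\end{proposition}
\begin{IEEEproof}
First, let $\mathcal B$ consist of the forms $\pm\ell/\|\ell\|$ with $\ell\in\mathcal A$ and $\|\ell\|>0$. For large $n$ we have $|\mathcal B|\le2^{n/8}$. For $p_0,\ldots,p_k\in\mathcal B$ with $k\le2^j$,
\begin{multline}\label{eq:path}
\Big|m(p_k-p_0)-\sum_{i=1}^k m(p_i-p_{i-1})\Big|\\
\le4\eps j\sum_{i=1}^k\|p_i-p_{i-1}\|.
\end{multline}
This follows by induction on $j$. Split the path in the middle and apply \eqref{eq:quasi} to the triangle formed by its ends and the splitting point. The perimeter of that triangle is at most twice the length of the path.

Put $K=\eps n/2$, and give the arc from $p$ to $q$ in $\mathcal B$ the cost $m(q-p)+K\|q-p\|$. By \eqref{eq:path} with $p_k=p_0$ and $j=n/8$, no simple cycle has negative cost. Shortest-path distances from a fixed element therefore define a function $t$ on $\mathcal B$ with
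\begin{align}\label{eq:potential}
|t(q)-t(p)-m(q-p)|\le K\|q-p\|.
\end{align}
The function $-t(-p)$ satisfies the same inequalities. Averaging the two, we may assume that $t$ is odd. Taking $q=-p$ then gives $|t(p)-m(p)|\le K$. Extend $t$ homogeneously to the multiples of elements of $\mathcal B$, and put $t=m$ on all other forms. This proves homogeneity and \eqref{eq:close}.

Next, let $\ell_1+\ell_2+\ell_3=0$ in $\mathcal A$, put $r_i=\|\ell_i\|$, and assume that $r_1$ is the largest. If $r_1=0$, then \eqref{eq:area} follows from \eqref{eq:quasi}. Otherwise, define
\begin{align*}
p=-\ell_1/r_1,\quad x=r_2+r_3-r_1,\quad \delta_i=\ell_i-r_ip\ \ (i=2,3).
\end{align*}
Then $\delta_2+\delta_3+xp=0$ and $0\le x\le\|\delta_2\|+\|\delta_3\|$. For $i=2,3$,
\begin{align*}
|t(\ell_i)-r_it(p)-m(\delta_i)|\le K\|\delta_i\|.
\end{align*}
This is \eqref{eq:potential} if $r_i>0$, and both sides vanish if $r_i=0$. Since $t(\ell_1)=-r_1t(p)$, the sum $\sum_it(\ell_i)$ differs from $m(\delta_2)+m(\delta_3)+m(xp)$ by at most $K(\|\delta_2\|+\|\delta_3\|+x)$. Applying \eqref{eq:quasi} to $\delta_2,\delta_3,xp$ and using $K+2\eps\le\eps n$, we obtain
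\begin{align}\label{eq:sum}
\Big|\sum_it(\ell_i)\Big|\le2\eps n\,(\|\delta_2\|+\|\delta_3\|).
\end{align}

Finally, the three slopes are the sides of a possibly degenerate triangle. Let $H$ be its altitude onto the longest side, so that $J=r_1H\ge H^2$. The angles at that side are not obtuse. Thus, for $i=2,3$, the slope $\nabla\ell_i$ has a component $x_i\ge0$ along the unit vector $\nabla p$ and an orthogonal component of length $H$. It follows that $0\le r_i-x_i\le H$, and so $\|\delta_i\|\le\sqrt2H$. Substituting into \eqref{eq:sum} gives \eqref{eq:area}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Take a linear proof of size $S$, and let $\nu=O(n)$ be the number of variables.

First, we split each lemma into additions. The negations of its literals form an infeasible system. By Helly's theorem and Motzkin's transposition theorem, $k\le\nu+1$ of them, with forms $\ell_1,\ldots,\ell_k$, satisfy
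\begin{align}\label{eq:farkas}
\mu_1\ell_1+\cdots+\mu_k\ell_k\equiv-\mu_0,
\end{align}
where $\mu_1,\ldots,\mu_k>0$ and $\mu_0\ge0$, and either $\mu_0>0$ or one of the $k$ inequalities is strict. Let $\ell'_j$ be the $j$-th partial sum in \eqref{eq:farkas}. For $2\le j\le k$, record the triple $(\ell'_{j-1},\mu_j\ell_j,-\ell'_j)$, which sums to zero. In total there are at most $T=(\nu+1)S$ triples. It suffices to show that the two conditions
\begin{align}\label{eq:small}
T\le2^{n/80},\qquad 32\Delta n^3\eps^2\,T<1
\end{align}
cannot both hold, since substituting the two values of $\eps$ then gives (a) and (b).

Assume \eqref{eq:small}. Apply Propositions~\ref{prop:median} and~\ref{prop:correct} to the set $\mathcal A$ of all forms in the triples. Draw $\mathbf y$ uniformly from $[1/4,3/4]^E$, and give every form the value
\begin{align}
\tilde\ell=\langle\nabla\ell,\mathbf y\rangle+t(\ell).
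\end{align}
Declare $\ell\ge0$ true if $\tilde\ell\ge0$, and $\ell>0$ true if $\tilde\ell>0$. This assignment respects negation because $t$ is odd.

Then, we check $\mathcal E_\gamma$. Consider a literal $\ell\ge0$ supplied by (T). It fails for at most one vertex, so $\langle\nabla\ell,\mathbf y'\rangle+m(\ell)\ge0$ for all $\mathbf y'\in[0,1]^E$. This cube contains the ball of radius $1/4$ around $\mathbf y$, and hence
\begin{align*}
\langle\nabla\ell,\mathbf y\rangle+m(\ell)\ge\|\ell\|/4 .
\end{align*}
By \eqref{eq:small} we have $\eps n/2\le1/4$, so \eqref{eq:close} gives $\tilde\ell\ge0$. For a strict literal, the same argument gives $\tilde\ell>0$. Thus the assignment satisfies $\mathcal E_\gamma$ for every $\mathbf y$ drawn.

Finally, we check the lemmas. Call a triple $(\ell_1,\ell_2,\ell_3)$ \emph{bad} if $\tilde\ell_1,\tilde\ell_2,\tilde\ell_3$ are nonnegative and not all zero. Their sum is the constant $\Sigma=\sum_it(\ell_i)$. A bad triple needs $\Sigma>0$, and therefore $J>0$ by \eqref{eq:area}. It also needs $(\tilde\ell_2,\tilde\ell_3)$ to lie in a fixed triangle of area $\Sigma^2/2$.

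By the Cauchy--Binet formula, the matrix with rows $\nabla\ell_2,\nabla\ell_3$ has a $2\times2$ minor of absolute value at least $J/|E|$. Conditionally on the other coordinates of $\mathbf y$, the pair $(\tilde\ell_2,\tilde\ell_3)$ therefore has density at most $4|E|/J$. Hence the triple is bad with probability at most
\begin{align*}
\frac{4|E|}{J}\cdot16\,\eps^2n^2J=32\Delta n^3\eps^2 .
\end{align*}
By \eqref{eq:small}, we can fix $\mathbf y$ so that no triple is bad.

Suppose that a lemma is false under this assignment. Then all $k$ inequalities in \eqref{eq:farkas} are true. As no triple is bad, induction shows that every partial sum has a nonnegative value, which is positive once a strict inequality has been added. But the last partial sum is a constant form, and its value is $-\mu_0$ by \eqref{eq:close}. This is impossible. The assignment thus satisfies all lemmas as well as $\mathcal E_\gamma$, contradicting Definition~\ref{def:proof}.
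\end{IEEEproof}

The exponent $2$ cannot be raised for any network. Given a merged network, let $P$ be its total number of inputs, neurons and nonzero weights. Let $R\ge1$ bound the absolute values of its weights and of all interval endpoints produced by plain interval arithmetic on $\mathcal U$, including those of partial sums. Let $\Lambda\ge1$ be such that perturbing the result of every affine step by at most $\xi$ changes $o$ by at most $\Lambda\xi$.

\begin{theorem}\label{thm:upper}
For every merged ReLU network and every $0<\eta\le1$, the bound $\rho+\eta$ has a linear proof of size $O(P^3R^4\Lambda^2\eta^{-2})$.
\end{theorem}
\begin{IEEEproof}
Let $\xi=1/\lceil4PR\Lambda/\eta\rceil$. Call the inputs, pre-activations, neuron values, outputs and partial sums of affine steps \emph{nodes}. These are $O(P)$ forms, and $O(P)$ lemmas replaying interval arithmetic confine them to $[-R,R]$.

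For each node $x$, take the literals $x\ge j\xi$ with integer $|j|\le R/\xi+2$. Add the lemmas that order them and relate them to the bounds on $x$. Every satisfying assignment now places $x$ in a unique cell $[\hat x,\hat x+\xi)$, and $\hat{\mathbf u}\in\mathcal U$.

For each addition $x''=x+ax'$ and each pair of cells of $x$ and $x'$, add two lemmas confining $x''$ to the cells that it can reach. They force
\begin{align*}
|\hat x''-\hat x-a\hat x'|\le(R+2)\xi\le3R\xi .
\end{align*}
A constant number of lemmas per cell also forces $\hat h=\sigma(\hat z)$ for each neuron, fixes the cell of each bias, and identifies each completed sum with its variable.

The numbers $\hat x$ are then an execution on $\hat{\mathbf u}$ in which each affine step is perturbed by at most $3PR\xi$. Thus $|\hat o|+\xi\le\rho+4PR\Lambda\xi\le\rho+\eta$. Two lemmas for each such cell of $o$ contradict the last clause of $\mathcal E_{\rho+\eta}$. The total is $O(P(R/\xi)^2)$ lemmas.
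\end{IEEEproof}

\begin{remark}
The two theorems have the following consequences.
\begin{itemize}
\item For $\Phi^{(1)}$ with fixed $w$, the parameters $P,R,\Lambda$ are $O(n)$. Taking $n$ to be a large multiple of $\log(1/\eta)$, the shortest linear proof has size $\eta^{-2}$ up to powers of $\log(1/\eta)$. This is the square-root law. Theorem~\ref{thm:upper} is not an efficient algorithm, since it leaves a SAT problem to be solved. It does show that a small tolerance, as in (a), or a large gain, as in (b), is unavoidable when Boolean reasoning is free.
\item Bounding the error can be exponentially harder than bounding either network. Add $C\sum_j\sigma(u_j)$ to $\Phi^{(1)}$, where $C$ is a large integer constant. The proof of (a) still applies, because \eqref{eq:value}, \eqref{eq:slope} and (T) remain valid. A neuron with weights $W_j$ satisfies $|h-h(\mathbf 1)|\le\sum_j|W_j|(1-u_j)$, and likewise at $\mathbf 0$. Summing these inequalities proves, with $O(n)$ lemmas, that each network attains its extreme values at $\mathbf 0$ and $\mathbf 1$.
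\item Quadratic reasoning is exponentially stronger on these networks. Their exact errors follow from the $O(n)$ inequalities \eqref{eq:q1} and \eqref{eq:q2}, each about at most two neurons.
\item Take $\gamma=\theta$ in (b), with $w$ and $\Q(w)$ rational, and drop the integer splits. This gives an unsatisfiable formula of linear real arithmetic with $O(n)$ clauses and bounded coefficients. Every SMT refutation of it needs $2^{\Omega(n)}$ theory lemmas, whatever new linear literals and Boolean proof system it uses. The argument relies on continuous variables and gives no lower bound for purely Boolean formulas.
\end{itemize}
\end{remark}

\section{Numerical Example}

The constants in Theorem~\ref{thm:lower} are too poor for an experiment, but its mechanism can be followed by hand. Take the directed triangle $1\to2\to3\to1$, so that $n=3$ and $\Delta=2$. Let $w=1/3$ be truncated to four decimal places. Then $\theta=1/30000$, and $\Phi^{(1)}$ has $\rho=2\times10^{-4}$.

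For $\mathbf s=(1,1,0)$ and $(y_{12},y_{23},y_{31})=(0.3,0.5,0.7)$, both sides of \eqref{eq:parts} equal $-0.2$. Table~\ref{tab} lists the three test states for $\eps=0.01$. In the row of medians, every neuron has its correct value, yet $f$ exceeds its true maximum $0$.

\begin{table}[t]
\centering
\caption{Test States and Their Medians}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{State} & $g_1$ & $g_2$ & $g_3$ & $f$\\
\hline
True execution & 1.60 & 2.20 & 0 & 0\\
\hline
$v=1$ & 1.61 & 2.20 & 0 & 0.01\\
$v=2$ & 1.60 & 2.21 & 0 & 0.01\\
$v=3$ & 1.60 & 2.20 & 0.01 & 0.01\\
\hline
Median & 1.60 & 2.20 & 0 & 0.01\\
\hline
\end{tabular}
\end{table}

A verifier can reject this row by adding neuron equations. The forms $g_1-D_1-2$ and $g_3$ have slope zero and median $0$, while their sum has slope zero and median $0.01$. However, the coefficient of $y_{12}$ in that sum is $0$ when $s_1=s_2=1$ and $-1$ when $s_1=s_2=0$. The neurons $g_{12}^\pm$ cannot compensate, because they vanish in both cases. On an expander, a sum over half of the vertices has $\Omega(n)$ such edges, so its slope vanishes for only an exponentially small fraction of the switch settings.

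\section{Conclusions}

This paper determined how many linear programs are needed, in the worst case, to certify the quantization error of a ReLU network. The number is exponential in the network size for exact computation, even when the quantization is lossless. It grows as $\eta^{-2}$ for tolerance $\eta$, up to factors polynomial in the size and gains of the network. The bounds are unconditional and allow arbitrary linear branching, integer cuts and clause learning. Quadratic inequalities remove the obstacle on the networks constructed here. Whether a similar lower bound holds for polynomial inequalities of every fixed degree remains open.

\begin{thebibliography}{99}
\bibitem{cooke} W. Cooke, Z. Mo, and W. Xiang, ``Guaranteed quantization error computation for neural network model compression,'' arXiv:2304.13812, 2023.
\bibitem{moore} R. E. Moore and H. Ratschek, ``Inclusion functions and global optimization II,'' \emph{Math. Program.}, vol. 41, 1988.
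\bibitem{nnv} H.-D. Tran \emph{et al.}, ``NNV: The neural network verification tool for deep neural networks and learning-enabled cyber-physical systems,'' in \emph{CAV}, 2020.
\bibitem{reludiff} B. Paulsen, J. Wang, and C. Wang, ``ReluDiff: Differential verification of deep neural networks,'' in \emph{ICSE}, 2020.
\bibitem{debbas} R. Debbas, \'E. Goubault, and S. Putot, ``Zonotopic analysis of quantization error in neural networks,'' arXiv:2611.24648, 2026.
\bibitem{fukuda} K. Fukuda, Z. Zhang, G. Zhang, and J. Zhao, ``Branch and bound for relational verification of neural networks,'' arXiv:2608.13118, 2026.
\bibitem{tjeng} V. Tjeng, K. Xiao, and R. Tedrake, ``Evaluating robustness of neural networks with mixed integer programming,'' in \emph{ICLR}, 2019.
\bibitem{gcp} H. Zhang \emph{et al.}, ``General cutting planes for bound-propagation-based neural network verification,'' in \emph{NeurIPS}, 2022.
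\bibitem{ehlers} R. Ehlers, ``Formal verification of piece-wise linear feed-forward neural networks,'' in \emph{ATVA}, 2017.
\bibitem{katz} G. Katz, C. Barrett, D. L. Dill, K. Julian, and M. J. Kochenderfer, ``Reluplex: An efficient SMT solver for verifying deep neural networks,'' in \emph{CAV}, 2017.
\bibitem{soltanalian} M. Soltanalian, ``Random parameter noise does not make exact ReLU verification easy,'' arXiv:2607.14375, 2026.
\bibitem{mirman} M. Mirman, M. Baader, and M. Vechev, ``The fundamental limits of interval arithmetic for neural networks,'' arXiv:2112.05235, 2021.
\bibitem{salman} H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang, ``A convex relaxation barrier to tight robustness verification of neural networks,'' in \emph{NeurIPS}, 2019.
\bibitem{mao} Y. Mao, Y. Zhang, and M. Vechev, ``Expressiveness of multi-neuron convex relaxations in neural network certification,'' arXiv:2410.06816, 2024.
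\bibitem{bjorner} N. Bj{\o}rner, B. Dutertre, and L. de Moura, ``Accelerating lemma learning using joins -- DPLL($\sqcup$),'' in \emph{LPAR}, 2008.
\bibitem{hadarean} L. Hadarean, A. Horn, and T. King, ``A concurrency problem with exponential DPLL(T) proofs,'' in \emph{SMT Workshop}, 2015.
\bibitem{mcsat} L. de Moura and D. Jovanovi\'c, ``A model-constructing satisfiability calculus,'' in \emph{VMCAI}, 2013.
\bibitem{robere} R. Robere, A. Kolokolova, and V. Ganesh, ``The proof complexity of SMT solvers,'' in \emph{CAV}, 2018.
\bibitem{dash} S. Dash, ``Exponential lower bounds on the lengths of some classes of branch-and-cut proofs,'' \emph{Math. Oper. Res.}, vol. 30, 2005.
\bibitem{dadush} D. Dadush and S. Tiwari, ``On the complexity of branching proofs,'' in \emph{CCC}, 2020.
\bibitem{glaser} M. Gl\"aser and M. E. Pfetsch, ``Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation,'' in \emph{SODA}, 2024.
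\bibitem{krajicek} J. Kraj\'{\i}\v{c}ek, ``Discretely ordered modules as a first-order extension of the cutting planes proof system,'' \emph{J. Symb. Log.}, vol. 63, 1998.
\bibitem{part} F. Part and I. Tzameret, ``Resolution with counting: Dag-like lower bounds and different moduli,'' \emph{Comput. Complex.}, vol. 30, 2021.
\bibitem{urquhart} A. Urquhart, ``Hard examples for resolution,'' \emph{J. ACM}, vol. 34, 1987.
\bibitem{hrubes} P. Hrube\v{s}, ``Lower bounds for modal logics,'' \emph{J. Symb. Log.}, vol. 72, 2007.
\bibitem{wigderson} A. Wigderson, ``The fusion method for lower bounds in circuit complexity,'' in \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, vol. 1, 1993.
\bibitem{kalton} N. J. Kalton, ``The three space problem for locally bounded F-spaces,'' \emph{Compositio Math.}, vol. 37, 1978.
\bibitem{tamura} N. Tamura, A. Taga, S. Kitagawa, and M. Banbara, ``Compiling finite linear CSP into SAT,'' \emph{Constraints}, vol. 14, 2009.
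\bibitem{alon} N. Alon, ``Explicit expanders of every degree and size,'' \emph{Combinatorica}, vol. 41, 2021.
\end{thebibliography}

\end{document}
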